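# Sharp Limits to Public Good Provision with a Governor under Low Penalties and Intermediate Reputational Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the game of Anwar, Matros and SenGupta, $N$ citizens choose whether to pay into a fund, $k$ of them are audited, and a Governor bears a cost $\sigma$ if she provides less than the expected fund. Providing all $N$ units requires $\sigma\ge N$. We ask how much can be provided when penalties are too low to compel payment and $\sigma$ lies between $k$ and $N$, at a distance of order $N$ from each. Under the original tie-breaking rule, symmetric equilibria provide at most $k+O(1)$. We construct symmetric equilibria in which expectations make the Governor indifferent and, for a fixed net cost of contributing, expected provision is of order $N^{3/4}$. Up to an error $O(\sqrt N)$, no symmetric equilibrium beats the better of these and free-riding. Asymmetric equilibria add at most $O(N/\sqrt k)$. For large $k$, that order is attained for an explicit range of fractional parts of $\sigma$. Under the original rule, and over all monotone rules, we find maximal provision up to an additive constant.

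**Keywords:** Public goods; Embezzlement; Psychological games; Pivotality; Large populations.

**JEL Codes:** C72, D73, H41

## 1 Introduction

An official who controls public money may be restrained by the fear of disappointing those who supplied it. Anwar, Matros and SenGupta (2022), henceforth AMS, show that this fear can also cure free-riding. Their Governor delivers what citizens expect if the fund allows it, and otherwise keeps everything. When everyone is expected to pay, every citizen is pivotal, and efficient provision needs no penalty in a large population. The argument does, however, need a reputational cost $\sigma$ at least as large as the whole tax base $N$. What can be achieved with a Governor whose reputation is worth half of the tax base, or nine tenths of it?

This paper answers that question in the AMS game with low penalties. We keep the timing, payoffs and beliefs, and remove two restrictions on strategies. AMS study citizens who all use the same strategy, and a Governor who provides the good whenever she is indifferent. We call the latter the *standard rule*. It is a real restriction, because expectations are endogenous and can settle exactly where the Governor is indifferent.

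Let $k$ be the number of audits, and let $\gamma>0$ be the net cost of contributing, measured in units of the public good. Define

$$
V=\frac{(\sigma-k)(N-\sigma)}{N-k},\qquad R=\frac k2+\sqrt{\frac{k^2}4+\frac{\gamma N}k},
$$

$$
\Psi=\gamma\sqrt{\frac{\pi V}2},\qquad \Phi=\Big(\frac2\pi\Big)^{1/4}\sqrt{\gamma\sigma}\;V^{1/4}.
$$

Suppose that $k+\varepsilon N\le\sigma\le(1-\varepsilon)N$ for a fixed $\varepsilon>0$. The table gives the supremum of expected provision over each class of equilibria. For fixed $\gamma$, $\Psi$ is of order $N^{1/2}$ and $\Phi$ is of order $N^{3/4}$.

| Governor's best reply | Symmetric citizens | Arbitrary citizens |
|---|---|---|
| Standard rule | $k+O(1)$ | $R+O(1)$ |
| Monotone in the fund | $\max\{k,\Psi\}+O(1)$ | $\max\{R,\Psi\}+O(1)$ |
| Unrestricted | $\max\{k,\Phi\}+O(\sqrt N)$ | $\max\{k,\Phi\}+O(N/\sqrt k)$ |

We draw three conclusions. First, the equilibria studied by AMS, which occupy the top left cell, can be far from the best. With few audits, symmetric provision can be raised from a bounded amount to order $N^{3/4}$, and we identify the optimal constant.

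Second, asymmetric equilibria matter. AMS set asymmetric pure equilibria aside as knife-edge cases, which they are in the two-citizen example. In large populations there are strict ones, and they are optimal under the standard rule up to an additive constant. They also show that more audits can lower maximal provision.

Third, if audits are numerous but cover a vanishing share of citizens, then $\sigma\ge N$ cannot be replaced by $\sigma=\theta N$ for any fixed $\theta\in(0,1)$. Every equilibrium then provides a vanishing share of $N$.

The closest work is AMS and its precursor (Anwar, Matros and Sen Gupta, 2020). The Governor's preferences come from psychological game theory (Geanakoplos, Pearce and Stacchetti, 1989; Battigalli and Dufwenberg, 2007). For given expectations, citizens facing the standard rule play a threshold game like those of Palfrey and Rosenthal (1984) and Nöldeke and Peña (2020). Our pure equilibria adapt the Palfrey–Rosenthal idea of a designated group of contributors. Here both the threshold and the prize move with the group, and audits limit its size.

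Limits on provision in large groups usually arise because few agents can be pivotal (Mailath and Postlewaite, 1990; Al-Najjar and Smorodinsky, 2000). Our bounds have the opposite source. When $\sigma<N$, some citizens must be willing to shirk, since otherwise the fund becomes too tempting for the Governor. Generous provision makes those citizens too pivotal to shirk.

Our method combines the likelihood-ratio argument familiar from moral hazard (Holmström, 1979) with classical facts on sums of independent indicators (Darroch, 1964; Petrov, 1975; Pitman, 1997).

Section 2 sets out the model and Section 3 gives an example. Section 4 treats the standard rule, and Section 5 treats an indifferent Governor. Section 6 concludes. Proofs are in the appendices.

## 2 The Model

There are $N$ citizens and a Governor. Write $n=N-k$.

**Stage 1: Contributions.** Independently of the others, citizen $i$ contributes one unit with probability $p_i$ and shirks otherwise.

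**Stage 2: Audits.** A uniformly random set of $k$ citizens is audited. An audited shirker pays his unit into the fund. He also pays a penalty $z$, which does not enter the fund.

**Stage 3: Allocation.** The Governor sees only the fund $X$ and chooses a provision level $g\in[0,X]$, possibly at random.

**Payoffs and equilibrium.** A citizen receives $ag$ minus his payments, where $a\in(0,1)$. The Governor receives
$$
X-g-\sigma\mathbf 1\{g<\tau\},\qquad \tau=\mathbb E[X].
$$
In an *equilibrium*, each citizen best responds and the Governor best responds at every $X\in\{k,\dots,N\}$. As in AMS, $\tau$ is computed from the equilibrium profile and held fixed under deviations. An equilibrium is *symmetric* if all $p_i$ are equal. Our object of study is expected provision, $G=\mathbb E[g]$.

Throughout the paper we assume
$$
1\le k\le\sigma<N,\qquad 0\le z<n/k. \tag{1}
$$
If $\sigma<k$, nothing is ever provided. The condition on $z$ is the low-penalty region of AMS. It says that
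$$
\gamma=\frac1a\Big(1-\frac{kz}n\Big)\in\Big(0,\frac1a\Big].
$$

**Notation.** Let $Y=X-k$ be the number of unaudited contributors, and put
$$
\mu=\mathbb E[Y]=\tau-k,\qquad v=\operatorname{Var}Y,\qquad q_y=\Pr(Y=y),\qquad j=\lceil\mu\rceil .
$$
Let $Y_i$ be the number of other unaudited contributors, conditional on $i$ being unaudited.

**Lemma 1 (Best replies).** *The Governor provides either $0$ or $\tau$. Let $\rho(y)$ be the probability that she provides $\tau$ when $Y=y$, and put*
$$
b_i=\tau\,\mathbb E[\rho(Y_i+1)-\rho(Y_i)].
$$
*Then $(p,\rho)$ is an equilibrium if and only if:*

1. *$\tau\le\sigma$, and $\rho(y)=0$ for $y<j$;*
2. *if $\tau<\sigma$, then $\rho(y)=1$ for $y\ge j$;*
3. *$b_i\ge\gamma$ whenever $p_i>0$, and $b_i\le\gamma$ whenever $p_i<1$.*

We call an equilibrium *standard* if $\rho(y)=\mathbf 1\{y\ge j\}$, and *monotone* if $\rho$ is nondecreasing. Every equilibrium with $\tau<\sigma$ is standard. Universal free-riding is always a standard equilibrium, with $G=k$.

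## 3 Illustrative Example ($N=3$, $k=1$)

Three citizens suffice to show the effect of both restrictions.

**Observation 1.** *Let $N=3$, $k=1$, $a=5/9$, $z=1$ and $\sigma=2$, so that $\gamma=9/10$.*

1. *Free-riding, with $G=1$, is the only symmetric standard equilibrium.*
2. *The profile $p=(1,0,0)$ gives a strict equilibrium with $G=10/9$.*
3. *The profile $p_i=1/2$ is an equilibrium with $\rho(2)=9/10$ and any $\rho(1)\in[0,1]$. Taking $\rho(1)=9/10$ gives $G=27/20$, and taking $\rho(1)=1$ gives $G=29/20$.*

*Intuition.* Under the standard rule, symmetric mixing with $\tau\le\sigma$ fails because contributing is too attractive. A designated contributor makes the others less pivotal. An indifferent Governor can instead weaken incentives directly, by sometimes keeping a large fund.

## 4 Analysis

In this section, constants in $O(\cdot)$ depend only on $a$.

### 4.1 The Fund and the Average Shirker

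Audits make payments dependent, but their total has a simple law.

**Lemma 2 (Law of the fund).** *For every profile, $Y$ is distributed as a sum of $n$ independent indicators. With $S=\sum_ip_i(1-p_i)$,*
$$
v=\frac k{N-1}\cdot\frac{\mu(n-\mu)}n+\frac{n(n-1)}{N(N-1)}S\ \le\ \frac{\mu(n-\mu)}n. \tag{2}
$$
*The sequence $(q_y)$ is log-concave, its support is an interval, and $(n-y+1)q_{y-1}/q_y$ is nondecreasing on that support.*

Averaging the incentive constraints of potential shirkers gives a single constraint on this law. Define
$$
w_y=\frac{(n-y+1)q_{y-1}-(n-y)q_y}{n-\mu},\qquad
T_x=\sum_{y\ge x}w_y=\frac{(n-x+1)q_{x-1}}{n-\mu}.
$$
Note that $T_j\ge q_{j-1}$.

**Lemma 3 (Average shirker).** *Every equilibrium satisfies*
$$
\tau\sum_y\rho(y)w_y\le\gamma. \tag{3}
$$
*If all $p_i$ equal some $p\in(0,1)$, then each $b_i$ equals the left side of (3), and $w_y=q_y(y-\mu)/v$.*

Under the standard rule, (3) gives $\tau q_{j-1}\le\gamma$. A large fund must therefore rarely fall just short of expectations. The next lemma shows that this requires a very small or a very large variance.

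**Lemma 4 (Mass just below the mean).** *If $v>0$, then $q_{j-1}\ge\frac1{128}\min\{v,v^{-1/2}\}$.*

### 4.2 Equilibria under the Standard Rule

**Proposition 1 (Standard rule).** *Assume (1), and let $Q=\min\{\sigma,R\}$.*

*(a) The supremum of $G$ over standard equilibria is $Q+O(1)$. Over symmetric standard equilibria it is $k+O(1)$.*

*(b) If $Q\ge\max\{k+2,\,2\gamma+3\}$, there is a strict equilibrium in which $\lfloor Q\rfloor-k-1$ citizens contribute and the rest shirk. It has $G>Q-\gamma-3$.*

*Intuition.* Suppose that $m$ citizens volunteer and $km/N$ is small. The fund meets expectations unless an audit is wasted on a volunteer. When that happens, an unaudited shirker could have saved the public good. He is willing to shirk only if, roughly, $(k+m)km/N\le\gamma$. This is the condition $k+m\le R$. Part (a) shows that no pattern of mixing improves on it by more than a constant.

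**Corollary 1 (Audits can reduce provision).** *Let $z=0$ and $\sigma=N/2$, with $N$ large. Maximal provision under the standard rule is $\sqrt{N/a}+O(1)$ at $k=1$. It is only $(4N/a)^{1/3}+O(1)$ at $k=\lceil(N/(2a))^{1/3}\rceil$.*

The corollary follows by substituting into $R$.

## 5 Equilibria with an Indifferent Governor

All remaining equilibria have $\tau=\sigma$. In this section we assume, in addition to (1), that
$$
k+\varepsilon N\le\sigma\le(1-\varepsilon)N \tag{4}
$$
for a fixed $\varepsilon>0$. Constants in $O(\cdot)$ now depend only on $a$ and $\varepsilon$. By (2) and (4), every profile with $\tau=\sigma$ satisfies
$$
\varepsilon^2k\le v\le V,\qquad \varepsilon^2N\le V\le N. \tag{5}
$$
The symmetric profile $p_i=(\sigma-k)/n$ has $\tau=\sigma$ and $v=V$.

### 5.1 Case 1: Monotone Rules

The simplest way to weaken incentives is to meet expectations with a constant probability whenever the fund allows it. Among monotone equilibria with $\tau=\sigma$, this is optimal up to a constant.

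**Proposition 2 (Monotone rules).** *Assume (1) and (4). The supremum of $G$ over monotone equilibria is $\max\{R,\Psi\}+O(1)$. Over symmetric monotone equilibria it is $\max\{k,\Psi\}+O(1)$.*

### 5.2 Case 2: Unrestricted Rules

By Lemma 3, citizens who mix symmetrically are indifferent exactly when
$$
\operatorname{Cov}(g,X)=\gamma\operatorname{Var}X.
$$
Provision at funds just above the mean adds little to this covariance. This suggests the *window rule* of real width $L\ge0$:
$$
\rho_L(j+l)=\min\{1,(L-l)_+\}\quad(l=0,1,\dots),\qquad \rho_L(y)=0\quad(y<j).
$$
The Governor provides when the fund meets expectations narrowly, and she randomizes at no more than one fund size. The next lemma limits what any rule can achieve, whatever the citizens' profile.

**Lemma 5 (Variance bound).** *Every equilibrium with $v>0$ satisfies*
$$
G\le(2/\pi)^{1/4}\sqrt{\gamma\tau}\;v^{1/4}+O(\tau/\sqrt v).
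$$

A window of width $O(N^{1/4})$ attains this bound at the symmetric profile.

**Proposition 3 (Three-quarters law).** *Assume (1) and (4). For $N$ large, there is a symmetric equilibrium with a window rule and $G=\Phi+O(\sqrt N)$. The supremum of $G$ over all symmetric equilibria is $\max\{k,\Phi\}+O(\sqrt N)$.*

Asymmetric profiles reduce the variance. This lowers the first term in Lemma 5 but raises the second. Put
$$
\theta=\sigma/N,\qquad\delta=\lceil\sigma\rceil-\sigma .
$$

**Proposition 4 (All equilibria).** *Assume (1) and (4), and let $G^*$ be the supremum of $G$ over all equilibria. There is $k_0=k_0(a,\varepsilon)$ such that the following hold.*

*(a) For every $k$, $G^*=\max\{k,\Phi\}+O(N/\sqrt k)$.*

*(b) If $k\ge k_0$ and $\delta\ge1-\theta+\varepsilon$, then $G^*=\max\{k,\Phi\}+O(N^{2/3})$.*

*(c) If $k\ge k_0$ and $\delta\le1-\theta-\varepsilon$, then $G^*\ge\sigma/(2\sqrt k)$.*

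For fixed $\gamma$, symmetric equilibria are therefore asymptotically optimal in case (b). In case (c), $G^*$ has exact order $k+N^{3/4}+N/\sqrt k$.

*Intuition.* When citizens play almost pure strategies, the noise in the fund comes from audits and is in general skewed. If $\delta<1-\theta$, one more payment makes the fund less likely to equal $\lceil\sigma\rceil$. The Governor can then provide at that fund size without attracting the shirkers. If $\delta>1-\theta$, no profile has this property for all of its shirkers.

**Corollary 2.** *Under (1) and (4), if $k\to\infty$ and $k/N\to0$, then $G^*/N\to0$.*

This is immediate from part (a). By contrast, Proposition 2 of AMS gives $G=N$ whenever $\sigma\ge N\ge\gamma$.

## 6 Conclusion

With low penalties and an intermediate reputational cost, the AMS game can deliver much more than its symmetric standard equilibria suggest. Strict asymmetric equilibria reach order $k+\sqrt{N/k}$, monotone rules reach order $k+\sqrt N$, and symmetric equilibria with unrestricted rules reach order $k+N^{3/4}$. Each order is the best possible in its class. When audits are numerous but sparse, no equilibrium provides a fixed share of the tax base.

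The window equilibria rely on the Governor's exact indifference, so Propositions 1 and 2 are the relevant limits for a reader who finds such rules implausible. We have not determined whether the term $N/\sqrt k$ is attained when $k<k_0$ or when $\delta$ is within $\varepsilon$ of $1-\theta$. The upper bound in Proposition 4(a) holds in those cases too.

## Appendix A: Illustrative Example Proofs

*Proof of Observation 1.* We apply Lemma 1.

1. A symmetric profile has $\tau=1+2p$, so $p\le1/2$. If $p>0$, the standard rule gives $b_i=(1+2p)(1-p)\ge1>\gamma$, which is incompatible with $p<1$.

2. Here $\tau=5/3$ and $j=1$. The contributor has $b_1=5/3>\gamma$, and each shirker has $b_i=5/6<\gamma$. The good is provided with probability $2/3$.

3. Here $\tau=\sigma=2$, $b_i=\rho(2)$ and $G=\rho(1)+\rho(2)/2$. ∎

## Appendix B: Proofs

### Proof of Lemma 1

The best choice below $\tau$ is $g=0$, which yields $X-\sigma$. The best choice at or above $\tau$, feasible when $X\ge\tau$, is $g=\tau$, which yields $X-\tau$. This determines the Governor's best replies.

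Switching from shirking to contributing changes citizen $i$'s payoff by
$$
-\frac nN+\frac{kz}N+\frac nNab_i=\frac{an}N(b_i-\gamma),
$$
which gives condition 3. If $\tau>\sigma$, then $\rho\equiv0$ and everyone shirks. Then $\tau=k\le\sigma$, a contradiction. ∎

### Proof of Lemma 2

We use the standard real-roots argument (see Pitman, 1997). Put $\zeta_i=1-p_i+p_it$. Then $\mathbb E[t^Y]=e_n(\zeta)/\binom Nn$, where $e_n$ is the elementary symmetric polynomial.

Suppose that all $p_i>0$ and $\operatorname{Im}t>0$. The roots of $P(x)=\prod_i(x+\zeta_i)$ lie in the open lower half-plane. By the Gauss–Lucas theorem, so do those of $P^{(k)}$. Hence $k!\,e_n(\zeta)=P^{(k)}(0)\ne0$. Thus $\mathbb E[t^Y]$ has only real, nonpositive roots, and it factors into $n$ generating functions of indicators. Profiles with some $p_i=0$ follow by taking limits.

The inequality in (2) now follows from Jensen's inequality. For the identity, let $K$ be the number of voluntary contributors, so that $\mathbb E K=N\mu/n$ and $\operatorname{Var}K=S$. Given $K$, the variable $Y$ is hypergeometric, with mean $nK/N$ and variance $nkK(N-K)/(N^2(N-1))$. The law of total variance gives (2).

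By Newton's inequalities, $\tilde q_y=q_y/\binom ny$ is log-concave, and hence so is $q_y$. The last claim follows from $(n-y+1)q_{y-1}/q_y=y\,\tilde q_{y-1}/\tilde q_y$. ∎

### Proof of Lemma 3

Counting unaudited shirkers on the event $Y=y$ gives
$$
\sum_i\frac nN(1-p_i)\Pr(Y_i=y)=(n-y)q_y .
$$
The weights $\frac nN(1-p_i)$ sum to $n-\mu$, which is positive because $\tau<N$. The corresponding weighted average of the $b_i$ is
$$
\frac\tau{n-\mu}\sum_{y<n}(n-y)q_y\big(\rho(y+1)-\rho(y)\big)=\tau\sum_y\rho(y)w_y.
$$
Every citizen with positive weight has $b_i\le\gamma$, which gives (3). In the symmetric case the $b_i$ coincide and $Y$ is binomial. Substituting $(n-y+1)q_{y-1}=yq_y(1-p)/p$ gives the formula for $w_y$. ∎

### Proof of Lemma 4

Let $Z=\mu-Y$ and $L=4\sqrt{1+3v}\ge4$. By Lemma 2, $\mathbb EZ^4\le v+3v^2$. Hölder's inequality, as in the fourth moment method (Berger, 1997), gives
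$$
\mathbb EZ_+=\tfrac12\mathbb E|Z|\ge\frac{v^{3/2}}{2(\mathbb EZ^4)^{1/2}}\ge\frac{2v}L .
$$
Darroch (1964) shows that the mode of a sum of independent indicators differs from its mean by at most one. By unimodality, $q_y\le q_{j-1}$ for all $y<\mu$. Therefore
$$
\frac vL\le\mathbb E\Big(Z-\frac{Z^2}L\Big)_+\le q_{j-1}\sum_{x\in\mu+\mathbb Z}\Big(x-\frac{x^2}L\Big)_+\le q_{j-1}\Big(\frac{L^2}6+\frac L4\Big)\le q_{j-1}\frac{L^2}4 .
$$
The third inequality bounds the sum of a unimodal function by its integral plus its maximum. Thus $q_{j-1}\ge v/(16(1+3v)^{3/2})$, which implies the claim. ∎

### Proof of Proposition 1

**Construction.** Let $m=\lfloor Q\rfloor-k-1\ge1$ citizens contribute, and put $\lambda=km/N$. Since $k\le Q\le R$, we have $Q(Q-k)\le\gamma N/k$. Hence $\lambda<\gamma/Q<1/2$. It follows that $j=m$ and
$$
Q-\tfrac52<\tau=k+m-\lambda<Q-1\le Q(N-1)/N.
$$
In particular $\tau<\sigma$, so the standard rule is the Governor's unique best reply.

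A shirker is pivotal only if some contributor is audited, so
$$
b_i\le\frac{\tau km}{N-1}<\frac{kQ(Q-k)}N\le\gamma .
$$
This also shows that $\tau\lambda<\gamma$. With probability at least $1-\lambda$, no contributor is audited. In that event the good is provided and every contributor is pivotal. Both $G$ and a contributor's $b_i$ are therefore at least $\tau(1-\lambda)>\tau-\gamma>\gamma$. This proves (b).

If the hypothesis of (b) fails, free-riding gives $G=k\ge Q-2\gamma-2$. This establishes the lower bounds in (a).

**Upper bound.** Take a standard equilibrium with $\mu>0$ and $\tau\ge\tau_0$, where $\tau_0=\tau_0(a)$ is large. We show that it is asymmetric and that $\tau\le R+O(1)$. Since $G\le\tau\le\sigma$, this proves (a).

We use the following fact twice. If a nonnegative integer variable $W$ has mean $x$ and $\mathbb E[W(W-1)]\le x^2$, then
$$
\Pr(W=1)\ge\mathbb E[W(2-W)]\ge x(1-x). \tag{6}
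$$

*Step 1: The profile is almost pure.* By (3),
$$
\tau q_{j-1}\le\tau T_j\le\gamma. \tag{7}
$$
By (2), $0<v\le\tau$. Lemma 4 rules out $v\ge1$ for large $\tau_0$, and then gives $v\le128\gamma/\tau$.

If $\mu<1/2$, then $j=1$ and $q_0\ge1/2$. If $n-\mu<1/2$, then $j=n$, and (6) applied to $n-Y$ gives $T_n\ge1/2$. Both contradict (7), so $\min\{\mu,n-\mu\}\ge1/2$.

The first term of (2) gives $k\min\{\mu,n-\mu\}/(N-1)\le2v$. Hence $k/N=O(1/\tau)$, and the second term of (2) gives $S\le2v$. Let $M=\{i:p_i>1/2\}$ and $m=|M|$. Then
$$
\sum_i\min\{p_i,1-p_i\}\le4v=O(1/\tau),\qquad \frac kN\min\{m,N-m\}=O(1/\tau). \tag{8}
$$
The second estimate uses $|m-N\mu/n|\le4v$.

*Step 2: We have $m<N/2$.* Suppose otherwise. Let $\alpha$ be the expected number of members of $M$ who do not pay into the fund, and let $\beta$ be the expected number of non-members who do. By (8), both are $O(1/\tau)$. Also $\tau=m-\alpha+\beta$.

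If $\beta>\alpha$, then $\lceil\tau\rceil=m+1$, and we choose $i\notin M$. If $\beta\le\alpha$, then $\lceil\tau\rceil=m$. In this case $\alpha>0$, since $\alpha=\beta=0$ would force $\tau=N$. We then choose $i\in M$ with $p_i<1$.

In either case, condition on $i$ being unaudited. With probability at least $1-(\alpha+\beta)N/n$, the other citizens who pay are exactly those in $M\setminus\{i\}$. Citizen $i$ is then pivotal. Thus $b_i\ge\tau/2>\gamma$ although $p_i<1$, a contradiction.

*Step 3: The size of $M$.* Now $\lambda=km/N=O(1/\tau)$. With probability at least $1-4v$, the voluntary contributors are exactly $M$. This event is independent of the number $W$ of audited members of $M$, which satisfies $\mathbb EW=\lambda$ and $\mathbb E[W(W-1)]\le\lambda^2$. Therefore
$$
q_m\ge(1-4v)(1-\lambda),\qquad q_{m-1}\ge(1-4v)\lambda(1-\lambda).
$$
Since $|\mu-m|\le\lambda+4v<1$, we have $j\in\{m,m+1\}$. The bound on $q_m$ and (7) exclude $j=m+1$. Hence $m=j\ge\mu>0$. In particular $1\le m<N/2$, so the profile is asymmetric.

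Finally, $\lambda\ge k(\tau-k)/N$. The bound on $q_{m-1}$ and (7) give, for some $C=C(a)$,
$$
(\tau-C)(\tau-k)\le\gamma N/k=R(R-k).
$$
Thus $\tau\le R+C$. ∎

### Local estimates

From now on write $h=(2\pi v)^{-1/2}$. The next lemma is a standard Edgeworth expansion (Petrov, 1975). We include its proof because we need uniformity.

**Lemma 6.** *Let $Y$ be a sum of independent indicators with mean $\mu$, variance $v\ge1$ and third central moment $\kappa$. Put $x=y-\mu$. With absolute constants,*
$$
q_y=he^{-x^2/(2v)}+O(v^{-1}),\qquad q_{y-1}-q_y=\frac{hx}ve^{-x^2/(2v)}+O(v^{-3/2}). \tag{9}
$$
*For $|x|\le L$, with a constant depending only on $L$,*
$$
q_{y-1}-q_y=\frac hv\Big(x-\frac{v-\kappa}{2v}\Big)+O(v^{-2}). \tag{10}
$$

*Proof.* Let $f(s)=\mathbb Ee^{\mathrm is(Y-\mu)}$. An indicator with variance $v_l$ contributes a factor of squared modulus $1-4v_l\sin^2(s/2)$. Hence $|f(s)|\le e^{-vs^2/5}$ on $[-\pi,\pi]$.

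For $|s|\le1$, expanding the logarithm of each factor gives $f(s)=e^{-vs^2/2+\xi}$, with $\xi=-\mathrm i\kappa s^3/6+O(vs^4)$ and $|\kappa|\le v$. Since $|e^\xi-1-\xi|\le|\xi|^2\max\{1,|e^\xi|\}$,
$$
f(s)=e^{-vs^2/2}\big(1-\mathrm i\kappa s^3/6\big)+O\big((vs^4+v^2s^6)e^{-vs^2/5}\big).
$$
For $1\le|s|\le\pi$, this estimate follows directly from the bound on $|f|$. It implies
$$
(e^{\mathrm is}-1)f(s)=e^{-vs^2/2}\Big(\mathrm is-\frac{s^2}2+\frac{\kappa s^4}6\Big)+O\big((|s|^3+v|s|^5+v^2|s|^7)e^{-vs^2/5}\big).
$$

Integrating these two displays against $e^{-\mathrm isx}/(2\pi)$ over $[-\pi,\pi]$ yields $q_y$ and $q_{y-1}-q_y$. The main terms extend to $\mathbb R$ at exponentially small cost, and $\int|s|^le^{-vs^2/5}ds=O(v^{-(l+1)/2})$. This gives the estimate for $q_y$.

In the second display, the error contributes $O(v^{-2})$ and the term $\mathrm is$ contributes $(hx/v)e^{-x^2/(2v)}$. The other two terms contribute $O(v^{-3/2})$ for every $x$, which completes (9). For $|x|\le L$, replacing $e^{-\mathrm isx}$ by $1$ in those two terms costs $O(v^{-2})$. They then contribute $-h/(2v)+h\kappa/(2v^2)$, which gives (10). ∎

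Propositions 2, 3 and 4(a) are trivial for bounded $N$, so in their proofs we take $N$ large.

### Proof of Proposition 2

For large $N$ we have $R\le k+\sqrt{\gamma N/k}\le\sigma$. Standard equilibria are monotone and include all equilibria with $\tau<\sigma$. By Proposition 1, it suffices to show that monotone equilibria with $\tau=\sigma$ have $G\le\Psi+O(1)$, and that a symmetric one attains this.

Write $\rho(y)=\sum_{x\ge j}\alpha_x\mathbf 1\{y\ge x\}$ with $\alpha_x\ge0$, and let $P_x=\Pr(Y\ge x)$. For $x\ge j$ in the support,
$$
\frac{P_x}{T_x}=(n-\mu)\cdot\frac{q_x}{(n-x+1)q_{x-1}}\cdot\sum_{l\ge0}\frac{q_{x+l}}{q_x}.
$$
Both variable factors are nonincreasing in $x$, by Lemma 2. Above the support, $P_x=0$. Hence (3) gives
$$
G=\tau\sum_x\alpha_xP_x\le\frac{P_j}{T_j}\,\tau\sum_x\alpha_xT_x\le\frac{\gamma P_j}{q_{j-1}}.
$$
If $v$ is bounded, this is $O(1)$ by (5) and Lemma 4. Otherwise, the Berry–Esseen theorem gives $P_j=\frac12+O(v^{-1/2})$, and (9) gives $q_{j-1}=h(1+O(v^{-1/2}))$. So $G\le\gamma\sqrt{\pi v/2}+O(1)\le\Psi+O(1)$.

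For the converse, take $p_i=(\sigma-k)/n$ and $\rho(y)=\alpha\mathbf 1\{y\ge j\}$, with $\alpha=\gamma/(\sigma T_j)$. Here $T_j=h(1+O(N^{-1/2}))$, so $\alpha\le1$ for large $N$. Lemma 3 gives $b_i=\gamma$, so this is an equilibrium. It has $G=\gamma P_j/T_j=\Psi+O(1)$. ∎

### Proof of Lemma 5

For bounded $v$, the claim follows from $G\le\tau$. Assume therefore that $v$ is large. Define $\Delta>0$ by
$$
\gamma v=\tfrac12\tau h\Delta^2,\qquad\text{so that}\qquad \tau h\Delta=(2/\pi)^{1/4}\sqrt{\gamma\tau}\,v^{1/4}. \tag{11}
$$
Since $v\le\tau$, we have $\Delta=O(v^{1/4})$. Put $D=\Delta+1$.

On the support of $Y$, the ratio $w_y/q_y$ is nondecreasing by Lemma 2. For $\mu\le y\le\mu+\sqrt v$, estimate (9) and the inequality $n-\mu\ge v$ give
$$
\frac{w_y}{q_y}=\frac{n-y+1}{n-\mu}\cdot\frac{q_{y-1}-q_y}{q_y}+\frac1{n-\mu}\ge\frac{y-\mu-C}v
$$
for an absolute constant $C>0$.

For large $v$ we have $D+C+1\le\sqrt v$. So $w_y/q_y\ge D/v$ at the first integer $y\ge\mu+D+C$, and hence at all later points of the support. Outside the support, $w_y\ge0$. Consequently, for every $y\ge\mu$,
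$$
q_y\le\frac vDw_y+\frac{q_y}D\big(D+C-(y-\mu)\big)_+ .
$$
Multiply by $\tau\rho(y)$ and sum. Using (3), $\rho\le1$ and $q_y\le h(1+O(v^{-1/2}))$, we obtain
$$
G\le\frac{\gamma v}D+\tau h\big(1+O(v^{-1/2})\big)\frac{(D+C+1)^2}{2D}.
$$
The first term is at most $\tau h\Delta/2$, and the second is $\tau h\Delta/2+O(\tau h)$. The claim follows from (11). ∎

### Proof of Proposition 3

A symmetric equilibrium with $\tau<\sigma$ has $G\le k+O(1)$ by Proposition 1. One with $\tau=\sigma$ has $v=V$, so $G\le\Phi+O(\sqrt N)$ by Lemma 5 and (5). Free-riding gives $G=k$. It remains to construct the window equilibrium.

Take $p_i=(\sigma-k)/n$, and define $\Delta$ by (11). For $L\le\Delta+2$, estimate (9) gives $q_y=h(1+O(N^{-1/2}))$ throughout the window. By Lemma 3 and (11), the common value $b(L)$ of the $b_i$ under $\rho_L$ satisfies
$$
\frac{b(L)}\gamma=\big(1+O(N^{-1/2})\big)\frac{2I(L)}{\Delta^2},\qquad I(L)=\sum_y\rho_L(y)(y-\mu)=\int_0^L(\lfloor x\rfloor+\delta)\,dx .
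$$
We have $(L-1)_+^2\le2I(L)\le(L+1)^2$ and $I(0)=0$. Since $\Delta=O(N^{1/4})$, it follows for large $N$ that
$$
b\big((\Delta-2)_+\big)<\gamma<b(\Delta+2).
$$
By continuity, $b(L)=\gamma$ for some $L$ with $|L-\Delta|\le2$. This is an equilibrium by Lemma 1. Since $\sum_y\rho_L(y)=L$,
$$
G=\sigma hL\big(1+O(N^{-1/2})\big)=\Phi+O(\sqrt N).\qquad∎
$$

### Individual incentives

Parts (b) and (c) of Proposition 4 require the incentives of particular citizens. Put
$$
d_i(y)=\Pr(Y_i=y-1)-\Pr(Y_i=y),\qquad\text{so that}\qquad b_i=\tau\sum_y\rho(y)d_i(y).
$$
Below, $o(1)$ tends to zero as $k\to\infty$, for fixed $\varepsilon$ and $L$, uniformly in the other parameters and the profile.

**Lemma 7.** *Assume (4), $\tau=\sigma$ and $k\le N^{2/3}$. Then $v=(1+o(1))(k\theta(1-\theta)+S)$. For every $i$, $\Pr(Y_i=j-1)=(1+o(1))h$. For integers $0\le l\le L$,*
$$
d_i(j+l)=\frac hv\big(l+\delta+p_i-r_i+o(1)\big),\qquad
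r_i=\frac{k\theta(1-\theta)^2+\sum_{s\ne i}p_s^2(1-p_s)}{k\theta(1-\theta)+\sum_{s\ne i}p_s(1-p_s)}.
$$

*Proof.* The variable $Y_i$ is the variable $Y$ for the other $N'=N-1$ citizens with $k$ audits, so Lemma 2 applies to it. Its mean is
$$
\frac{n-1}{N-1}\sum_{s\ne i}p_s=\mu-p_i+O(k/N).
$$

Let $K$ be the number of voluntary contributors among these citizens. Put $S_i=\operatorname{Var}K$, $u=K/N'$ and $\eta=N^{-1/3}$. Since $\mathbb Eu=\theta+O(k/N)$ and $\operatorname{Var}u\le1/N'$, we have $\mathbb E|u-\theta|=O(\eta)$.

Given $K$, we have $Y_i=K-W$, where $W$ is hypergeometric with mean $ku$. Its variance and third central moment are
$$
H(K)=ku(1-u)\frac{N'-k}{N'-1}\qquad\text{and}\qquad H(K)(1-2u)\frac{N'-2k}{N'-2}.
$$
Let $v_i$ and $\kappa_i$ be the variance and third central moment of $Y_i$. Writing $\kappa_3$ for a third central moment and conditioning on $K$,
$$
v_i=\mathbb EH(K)+(1-k/N')^2S_i,
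$$
$$
\kappa_i=-\mathbb E\,\kappa_3(W\mid K)+3(1-k/N')\operatorname{Cov}(K,H(K))+(1-k/N')^3\kappa_3(K).
$$
The function $H$ is $(k/N')$-Lipschitz, so the covariance is $O(\eta S_i)$. Therefore
$$
v_i=k\theta(1-\theta)+S_i+O(\eta(k+S_i)),
$$
$$
\kappa_i=k\theta(1-\theta)(2\theta-1)+\sum_{s\ne i}p_s(1-p_s)(1-2p_s)+O(\eta(k+S_i)).
$$

As $\theta\in[\varepsilon,1-\varepsilon]$, we obtain $(v_i-\kappa_i)/(2v_i)=r_i+o(1)$. The estimate for $v$ follows from (2). Since $|S-S_i|\le1/4$, we also have $v_i/v=1+o(1)$. Now apply (9) and (10) to $Y_i$, noting that $j-\mu=\delta$. ∎

### Proof of Proposition 4

The lower bounds in (a) and (b) come from Proposition 3. Equilibria with $\tau<\sigma$ have $G\le R+O(1)\le k+O(\sqrt N)$. For the upper bounds we may therefore assume $\tau=\sigma$.

**Part (a).** Lemma 5 and (5) give
$$
G\le\Phi+O(N/\sqrt v)\le\Phi+O(N/\sqrt k). \tag{12}
$$

If $k>N^{2/3}$, then (b) follows from (a). Part (c) also follows, because free-riding gives $k>N/\sqrt k$. Assume from now on that $k_0\le k\le N^{2/3}$.

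**Part (b).** Among citizens with $p_i<1$, choose one whose $p_i$ is largest. Then $r_i$ is a weighted average of $1-\theta$ and of numbers no larger than $p_i$. So $r_i-p_i\le1-\theta$. For large $k_0$, Lemma 7 gives
$$
d_i(j)\ge\frac{\varepsilon h}{2v},\qquad 0<\Pr(Y_i=j-1)\le2h .
$$
The law of $Y_i$ is log-concave, so for all $y\ge j$,
$$
\Pr(Y_i=y)\le\Big(1-\frac\varepsilon{4v}\Big)\Pr(Y_i=y-1).
$$

We can couple $Y$ and $Y_i$ so that $Y-Y_i\in\{0,1\}$. To do so, order the other citizens at random and leave the first $n-1$ unaudited. Let the last unaudited citizen be $i$ with probability $n/N$, and the next one in the order otherwise.

For $y\ge j$, the coupling gives $q_y\le\Pr(Y_i=y)+\Pr(Y_i=y-1)\le2\Pr(Y_i=y-1)$. Hence $d_i(y)\ge\varepsilon q_y/(8v)$. Since $p_i<1$,
$$
\gamma\ge b_i\ge\frac\varepsilon{8v}\,G .
$$
If $v\le N^{2/3}$, this gives $G=O(N^{2/3})$. If $v>N^{2/3}$, the first inequality in (12) gives $G\le\Phi+O(N^{2/3})$.

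**Part (c).** Put $\bar m=N(\sigma-k)/n$. Let $m=\lceil\bar m\rceil-1$ citizens contribute for sure, and let each other citizen contribute with probability $p=(\bar m-m)/(N-m)$. Then $\tau=\sigma$ and $S\le1$. Since $N-m\ge\varepsilon N$, we have $0<p\le1/(\varepsilon N)$.

By Lemma 7, $r_i=1-\theta+o(1)$ for all $i$, and $v\le(1+o(1))k/4$. In particular $v\le N^{2/3}$, so $\tau h/v\ge\varepsilon/3$.

Fix an integer $L_0=L_0(a,\varepsilon)$ with $\frac\varepsilon3\sum_{l=0}^{L_0-1}(l-2)>1/a$. For $0\le l<L_0$,
$$
d_i(j+l)=\frac hv\times
\begin{cases}
l+\delta-(1-\theta)+o(1)&\text{for a mixing citizen},\\
l+\delta+\theta+o(1)&\text{for a sure contributor}.
\end{cases}
$$
Take $k_0$ large. Under the window rule $\rho_1$, a mixing citizen has $b_i<0$, because $\delta\le1-\theta-\varepsilon$. Under $\rho_{L_0}$ he has $b_i>1/a\ge\gamma$. By continuity, some $L\in(1,L_0)$ makes all mixing citizens indifferent. The display shows that sure contributors then have $b_i>\gamma$. By Lemma 1, this is an equilibrium.

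Finally, $\rho_L(j)=1$, so (9) gives
$$
G\ge\sigma q_j=(1+o(1))\,\sigma h\ge(1+o(1))\,\sigma\sqrt{\frac2{\pi k}}\ge\frac\sigma{2\sqrt k}.\qquad∎
$$
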